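# On the Insufficiency of Sample Second Moments in High-dimensional Rotationally Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression, principal component regression and penalized least squares use the data only through $X^\top X$, $X^\top Y$ and $Y^\top Y$. For centered Gaussian data this summary is sufficient. We show that for sub-gaussian covariates without independent components, it can lose the entire rate of convergence.

We work in the rotationally sparse setting of Liang and Tan (2024), with unknown eigenvectors, $d$ spiked variances of size at least one, a normalized signal and bounded noise variance. The tail variances are bounded by a given sequence in $(0,1]$ with sum $nt$ and sum of squares $s$, and the tail carries signal energy at most $(d+s)/n$. For every such sequence, with losses truncated at one, the minimax out-sample and in-sample errors among all functions of the summary are of the order $\min\{1,(d+s)/n+t^2\}$. From the raw data, or from separate summaries of two half-samples, the order is $\min\{1,(d+s)/n\}$. Hence the implicit regularization bias $t^2$ of ridge estimation, which can be corrected for Gaussian covariates, cannot be removed in the worst case by any method based on the summary. We also determine the intermediate rates, which depend on the fluctuation of the squared norm of the tail covariates.

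**Key words and phrases.** Implicit regularization; In-sample prediction error; Minimax lower bound; Out-sample prediction error; Summary statistics.

## 1 Introduction

In over-parameterized regression, many covariates with small variances act together like a ridge penalty (Bartlett et al., 2020; Tsigler and Bartlett, 2023). This stabilizes interpolation, but it also shrinks the signal. For Gaussian covariates, the shrinkage can be undone by correcting the sample eigenvalues. We ask whether a correction remains possible when the covariates are only sub-gaussian.

Let $(y_i,x_i)$, $i=1,\ldots,n$, be i.i.d. with
$$y_i=x_i^\top\theta^*+\epsilon_i. \tag{1}$$
Here $x_i\in\mathbb R^p$ is centered with an unknown non-singular covariance matrix $\Sigma$, and $\Sigma^{-1/2}x_i$ has sub-gaussian norm at most a fixed constant $\sigma_x\ge3$. The noise is centered, independent of $x_i$, and of variance at most one. With design matrix $X$ and response vector $Y$, we consider two losses:

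- Out-sample error: $L_{\rm out}(\hat\theta)=\|\hat\theta-\theta^*\|_\Sigma^2$, where $\|b\|_\Sigma^2=b^\top\Sigma b$.
- In-sample error: $L_{\rm in}(\hat\theta)=\|X(\hat\theta-\theta^*)\|^2/n$.

Liang and Tan (2024) call the model rotationally sparse if $\theta^*$ nearly lies in the span of the $d$ leading eigenvectors of $\Sigma$. Scale the eigenvalues so that $\lambda_d=1$, and let
$$t=\frac1n\sum_{j>d}\lambda_j,\qquad s=\sum_{j>d}\lambda_j^2. \tag{2}$$
When the tail effective rank (TER), $nt/\lambda_{d+1}$, is large relative to $n$, they find that ridge estimation needs $t\lesssim\sqrt{d/n}$ to reach out-sample error $O(d/n)$. Their analysis does not assume that $\Sigma^{-1/2}x_i$ has independent components.

We show that, in this generality, the condition on $t$ applies to a much larger family of methods. Define
$$\mathcal S=(X^\top X,\;X^\top Y,\;Y^\top Y).$$
A *summary estimator* is any measurable function of $\mathcal S$ and an independent random seed. Examples include least squares with any penalty, negative ridge, spectral filters, partial least squares and full-batch gradient descent. They may be tuned by any criterion computed from $\mathcal S$, such as generalized cross-validation.

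**Our work.** First, we prove lower bounds of the order $\min\{1,t^2\}$ on both errors of all summary estimators (Theorems 1 and 2). They hold for every tail spectrum for which this quantity exceeds a constant multiple of $(d+s)/n$. They also hold for the best estimator, selected with hindsight, from a list. The list may have $e^{cn}$ members for the in-sample error, and $e^{c\min\{d,n^{1/7}\}}$ members for the out-sample error.

Second, we give matching upper bounds and identify the source of the loss (Theorems 3 and 4). If the squared norms of the tail covariates fluctuate on the scale $nv$, the minimax error of summary estimators is of the order
$$\min\Big\{1,\ \frac{d+s}{n}+\min(v,t)^2\Big\}.$$
The last term is negligible under independent components, and equals $t^2$ under sub-gaussianity alone.

Third, the last term disappears if each half of the sample is summarized separately. In an example with $d=1$ and $p=n^2+1$, no summary estimator is uniformly consistent, whereas two summaries give error $O(1/n)$.

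**Table 1.** Orders of prediction errors with large TER and $t\ll1$.

| Estimator | Out-sample | In-sample |
|---|---|---|
| Optimal ridge (Liang and Tan, 2024) | $d/n+\sqrt{s/n}+t^2$ | $d/n+t$ |
| Minimax, one summary | $d/n+t^2$ | $d/n+t^2$ |
| Minimax, two summaries or raw data | $(d+s)/n$ | $(d+s)/n$ |

Note: The minimax rows refer to losses truncated at one and to the class $\mathcal P(\infty)$ of Section 2. With large TER, $s/n\lesssim t^2$.

**Related works.** The closest lower bounds concern particular families of estimators. For Gaussian designs, Kim et al. (2026) show that principal component regression (PCR) dominates all monotone spectral shrinkage filters up to constants, and their PCR bounds contain the term $t^2+s/n$. Zhao (2026), building on Dicker and Foster (2013), proves a lower bound for PCR of every rank. That paper then shows that subtracting a floor from the sample eigenvalues removes the term $t^2$, again for Gaussian designs. Lecoiu et al. (2026) characterize the optimal spectral filter in spiked models under proportional asymptotics. Our lower bounds cover all these estimators, including the corrected ones, over the larger class of sub-gaussian designs.

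Dang et al. (2026) give minimax lower bounds with unknown eigenvectors for Gaussian designs with measurement error. Their bounds apply to all estimators and do not separate $\mathcal S$ from the raw data.

For principal component analysis, unequal noise levels are known to bias the usual spectral estimator. Remedies include the cross-data matrix of Yata and Aoshima (2010) and modifications of the diagonal of the Gram matrix (Abbe et al., 2022; Zhang et al., 2022). Our upper bounds use the floor subtraction and the cross-data matrix, and we claim neither device as new. To our knowledge, the lower bounds over all functions of $\mathcal S$ and the resulting minimax rates are new.

## 2 Assumptions and notation

Fix $1\le d<p$ and numbers $1\ge\lambda_{d+1}\ge\cdots\ge\lambda_p>0$. Define $t$ and $s$ by (2), and let
$$\Lambda=\mathrm{Diag}(\lambda_{d+1},\ldots,\lambda_p),\qquad q=p-d,\qquad T=nt,\qquad \rho=\frac{d+s}{n}.$$
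Write $\mu_j(\cdot)$ for the $j$th largest eigenvalue. The subscripts $\le d$ and $>d$ denote the spiked and tail parts in an ordered eigenbasis of $\Sigma$. If eigenvalues are tied, the assumptions need only hold in one such basis.

**Assumption 1** (Spectrum). $\mu_d(\Sigma)\ge1$, and $\mu_j(\Sigma)\le\lambda_j$ for $j>d$.

**Assumption 2** (Rotational sparsity). $\|\theta^*_{\le d}\|_{\Sigma_{\le d}^{-1}}\le1$ and $\|\theta^*_{>d}\|^2_{\Sigma_{>d}}\le\rho$.

The first inequality matches the normalization in the corollaries of Liang and Tan (2024). No upper bound is placed on the spiked eigenvalues. The allowance for a tail signal makes a lower bound of the order $\min\{1,\rho\}$ elementary. Our interest is in errors much larger than $\rho$.

**Assumption 3** (Fluctuation of tail norms). For a given $v\in[0,\infty]$,
$$\mathbb E\max_{i\le n}\big(\|x_{i,>d}\|^2-\mathrm{Tr}\,\Sigma_{>d}\big)^2\le n^2v^2.$$

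Let $\mathcal P(v)$ be the set of laws in model (1) satisfying Assumptions 1–3. For $v=\infty$, Assumption 3 is void. If $\Sigma^{-1/2}x_i$ has independent components, the Hanson–Wright inequality gives Assumption 3 with $v\asymp\sqrt s\,(\log n)/n$, so that $v^2\lesssim\rho$.

For $\bullet\in\{\mathrm{out},\mathrm{in}\}$, define
$$\mathcal R^{(1)}_\bullet(v)=\inf_{\hat\theta}\sup_{P\in\mathcal P(v)}\mathbb E\min\{1,L_\bullet(\hat\theta)\},$$
where the infimum is over summary estimators. Define $\mathcal R^{(2)}_\bullet(v)$ in the same way for functions of two summaries, one of the first $\lfloor n/2\rfloor$ observations and one of the rest. Define $\mathcal R^{\rm all}_\bullet(v)$ with the infimum over all estimators.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $A^+$ the pseudo-inverse. The standard normal distribution function is $\Phi$. Constants $c,C>0$ may change between lines. They are absolute in the lower bounds and depend only on $\sigma_x$ in the upper bounds. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in all other quantities.

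## 3 Main results

### 3.1 Lower bounds for summary estimators

There are absolute constants $c_0\in(0,1/32]$, $c>0$ and $n_0$ for which the next two theorems hold. Both assume that $n\ge n_0$ and that $\delta$ satisfies
$$\sqrt\rho\le\delta\le c_0\min\{t,1\}. \tag{3}$$

**Theorem 1** (In-sample error). *Let $\hat\theta_1,\ldots,\hat\theta_M$ be summary estimators with $M\le e^{cn}$. Under (3), there is a law in $\mathcal P(2\delta)$ such that*
$$\mathbb E\min\Big\{1,\min_{\ell\le M}L_{\rm in}(\hat\theta_\ell)\Big\}\ge c\delta^2.$$
*This law has $\theta^*_{>d}=0$, tail eigenvalues exactly $\lambda_{d+1},\ldots,\lambda_p$, and standard normal noise. Its spiked covariates are standard normal and independent of the tail.*

**Theorem 2** (Out-sample error). *Let $k=\min\{d,\lfloor n^{1/7}\rfloor\}$, and let $\hat\theta_1,\ldots,\hat\theta_M$ be summary estimators with $M\le e^{k/16}$. Under (3), there is a law in $\mathcal P(2\delta)$, with standard normal noise and $\|\Sigma\|\le7$, such that*
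$$\mathbb P\Big(\min_{\ell\le M}L_{\rm out}(\hat\theta_\ell)\ge c\delta^2\Big)\ge\frac13.$$
*If $s+k\lambda_{d+1}^2\le2$, the law can be chosen with $\theta^*_{>d}=0$.*

**Remark 1.** The theorems apply to any rule that inspects the raw data and then returns a member of the list. Thus Theorem 1 covers cross-validation over any grid of polynomial size, and Theorem 2 does so when $d\gg\log n$. For bounded $d$, Theorem 2 covers only lists of bounded length.

### 3.2 Upper bounds with one or two summaries

For a matrix $K$, let $K^\dagger$ be the pseudo-inverse computed after all singular values at most $1/8$ have been set to zero. Let $P=KK^\dagger$ and $P'=K^\dagger K$.

For one summary, let $\hat t=\mu_{\lceil n/2\rceil}(XX^\top/n)$ and define
$$K=\frac{XX^\top}{n}-\hat tI_n,\qquad \hat\theta_{\rm out}=\frac{X^\top K^\dagger Y}{n},\qquad \hat\theta_{\rm in}=X^+PY. \tag{4}$$
For two half-samples $(X_1,Y_1)$ and $(X_2,Y_2)$, of sizes $n_1$ and $n_2$, define
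$$K=\frac{X_1X_2^\top}{\sqrt{n_1n_2}},\qquad \hat\theta_{\rm out}=\frac{X_2^\top K^\dagger Y_1}{\sqrt{n_1n_2}},\qquad \hat\theta_{\rm in}=X^+\begin{pmatrix}PY_1\\P'Y_2\end{pmatrix}. \tag{5}$$

The estimators (4) are unchanged when $(X,Y)$ is multiplied on the left by an orthogonal matrix, so they are functions of $\mathcal S$. For the same reason, the estimators (5) are functions of the two summaries. Neither pair requires knowledge of $d$, $\Lambda$ or $v$. The threshold uses the normalization $\mu_d(\Sigma)\ge1$.

**Theorem 3** (Attainability). *For $n\ge2$, every law in $\mathcal P(v)$ and $\bullet\in\{\mathrm{out},\mathrm{in}\}$,*
$$\mathbb E\min\{1,L_\bullet(\hat\theta_\bullet)\}\le
\begin{cases}C\{\rho+\min(v,t)^2\}&\text{for the estimators (4)},\\ C\rho&\text{for the estimators (5)}.\end{cases}$$

### 3.3 Minimax rates

**Theorem 4** (Minimax error orders). *For $n\ge n_0$, all $d,p,\Lambda,v$ as in Section 2, and $\bullet\in\{\mathrm{out},\mathrm{in}\}$,*
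$$\mathcal R^{(1)}_\bullet(v)\asymp\min\{1,\rho+\min(v,t)^2\},\qquad \mathcal R^{(2)}_\bullet(v)\asymp\mathcal R^{\rm all}_\bullet(v)\asymp\min\{1,\rho\},$$
*with constants depending only on $\sigma_x$.*

If $T/\lambda_{d+1}\gtrsim n$, then $s\le\lambda_{d+1}T\lesssim nt^2$. This gives the following consequence.

**Corollary 1** (Conditions for $O(d/n)$ errors with large TER). *Suppose that $n\gg d$ and $T/\lambda_{d+1}\gtrsim n$. For either error:*

*(i) $\mathcal R^{(1)}_\bullet(\infty)=O(d/n)$ if and only if $t\lesssim\sqrt{d/n}$.*

*(ii) $\mathcal R^{(1)}_\bullet(\infty)\to0$ if and only if $t\to0$.*

*(iii) $\mathcal R^{(2)}_\bullet(\infty)=O(d/n)$ whenever $s\lesssim d$, however large $t$ is.*

**Remark 2.** Take $d=1$, $p=n^2+1$ and $\lambda_j=1/n$, so that $s=t=1$. The minimax errors are of the order $1$ with one summary and $1/n$ with two. By Theorems 1 and 2, the lower bounds in this example hold even if $\theta^*$ is required to lie exactly along the leading eigenvector.

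## 4 Connection and comparison with existing results

### 4.1 Comparison with Liang and Tan (2024)

In their notation, $t=\frac{\lambda_{d+1}}{\lambda_d}\frac{r_d(\Sigma)}n$ and $s=\frac{\lambda_{d+1}^2}{\lambda_d^2}r_d(\Sigma^2)$. Their Corollary 4 gives two conditions for out-sample error $O(d/n)$:
$$\frac{\lambda_{d+1}}{\lambda_d}\lesssim\frac{d}{\sqrt{n\,r_d(\Sigma^2)}}\qquad\text{and}\qquad\frac{\lambda_{d+1}}{\lambda_d}\lesssim\frac{\sqrt{nd}}{r_d(\Sigma)}.$$
By our Corollary 1, a better summary estimator can dispense with the first condition, but none can weaken the second. Their in-sample condition, $\lambda_{d+1}/\lambda_d\lesssim d/r_d(\Sigma)$, can be relaxed by the factor $\sqrt{n/d}$ with a summary estimator, and no further.

One step in their large TER analysis needs qualification. Their Lemma S14 implies that $\|x_{i,>d}\|^2/\mathrm{Tr}\,\Sigma_{>d}\to1$ in probability for every sub-gaussian design with diverging TER. This fails for the design in Section 5.1 with fixed $\omega$, where the ratio converges to a nondegenerate random variable. Nakayama (2026, Section 9.1) records a similar example of non-concentration.

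Our proofs do not use that lemma, and we quote the ridge rates only for comparison. The ridge upper bounds for penalties $\tau\gtrsim t$ are unaffected, because $X_{>d}X_{>d}^\top+n\tau I_n$ is then well conditioned without norm concentration.

### 4.2 Comparison with eigenvalue corrections

Zhao (2026) analyzes floor subtraction, including a median floor, for Gaussian designs with comparable spiked eigenvalues. The out-sample estimator in (4) is a thresholded variant. Theorem 3 allows dependent coordinates and arbitrary ratios among the spikes. Theorem 2 shows that no summary estimator depends more weakly on the norm fluctuation, up to constants.

The reason is as follows. The tail contributes an approximately diagonal matrix to $XX^\top$. For Gaussian covariates, this matrix is close to a multiple of the identity and can be subtracted in any basis. In general it is diagonal only in the basis of individual observations. The summary determines $(X,Y)$ only up to a rotation of $\mathbb R^n$, and so it discards that basis.

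## 5 Proofs of main results (Theorems 1–4)

We deduce the theorems from six propositions, which are proved in Section 6. The following standard facts are used.

**(F1)** (Koltchinskii and Lounici, 2017, Theorem 9.) Let $w_1,\ldots,w_m$ be i.i.d. and centered, with covariance $\Omega\preceq I$ and $\|a^\top w_i\|_{\psi_2}\le\sigma_x\|a\|_\Omega$ for all $a$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$\Big\|\frac1m\sum_iw_iw_i^\top-\Omega\Big\|\le C\Big(\sqrt{\frac{\mathrm{Tr}\,\Omega+u}{m}}+\frac{\mathrm{Tr}\,\Omega+u}{m}\Big).$$

**(F2)** (Chevet's and Gordon's inequalities with Gaussian concentration; see Vershynin, 2018.) A $k\times m$ standard Gaussian matrix $W$ satisfies $\mathbb E\|WA\|^2\le C(\|A\|_F^2+k\|A\|^2)$ for fixed $A$. If $k,m\le n$, then $\mathbb P(\|W\|>3\sqrt n)\le e^{-n/2}$.

**(F3)** (Laurent and Massart, 2000, Lemma 1.) For $A\succeq0$ and standard Gaussian $z$, with probability at least $1-2e^{-u}$,
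$$-2\|A\|_F\sqrt u\le z^\top Az-\mathrm{Tr}A\le2\|A\|_F\sqrt u+2\|A\|u.$$

**(F4)** (Varshamov–Gilbert; Massart, 2007, Lemma 4.7.) There is a set $\mathcal C\subset\{\pm1\}^k$ with $|\mathcal C|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$.

For the lower bounds, put $\omega=\delta/t$. Condition (3) gives
$$\max\{\omega,\delta\}\le c_0,\qquad \omega T=n\delta,\qquad d+s\le n\delta^2,\qquad q\ge T^2/s>n. \tag{6}$$
The constants $c,C$ below do not depend on $c_0$, which is taken sufficiently small.

It suffices to construct laws with fewer than $d$ spikes and then append independent standard normal covariates with zero coefficients. Indeed, let $X_0$ be the appended columns. By rotational invariance, the conditional law of $(X_0^\top X_0,X_0^\top X,X_0^\top Y)$ given $(X,Y)$ depends only on $\mathcal S$. The enlarged summary can therefore be simulated from $\mathcal S$ and a seed.

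Now let $(\hat\theta^{(0)},\hat\theta^{(1)})$ be an estimator in the enlarged model. In the original model, $\hat\theta^{(1)}$ has no larger out-sample error. The estimator $\hat\theta^{(1)}+(X^\top X)^+X^\top X_0\hat\theta^{(0)}$ has no larger in-sample error, because it projects the fitted values onto the column space of $X$. Below, membership in $\mathcal P(2\delta)$ refers to the law after the extra spikes are appended.

### 5.1 Proof of Theorem 1

We use one spike. Let $g_i\sim N(0,1)$, $z_i\sim N(0,I_q)$ and $\xi_i^2\sim\mathrm{Unif}[1-\omega,1+\omega]$ be independent. For an orthogonal matrix $O$, set
$$x_i=O\begin{pmatrix}g_i\\ \xi_i\Lambda^{1/2}z_i\end{pmatrix},\qquad\theta^*=Oe_1,\qquad\epsilon_i\sim N(0,1).$$
Given $\xi_i$, the whitened vector is Gaussian with covariance at most $2I$, so its sub-gaussian norm is at most 3. Assumptions 1 and 2 are immediate. By (F3) and (6),
$$\Big\{\mathbb E\max_i(\xi_i^2z_i^\top\Lambda z_i-T)^2\Big\}^{1/2}\le\omega T+C\sqrt s\log n\le2n\delta.$$
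Thus the law belongs to $\mathcal P(2\delta)$.

Let $\tilde X=XO$, which does not depend on $O$ and has rank $n$ almost surely. Take a singular value decomposition $\tilde X=\sum_{i\le n}\sqrt{\kappa_i}\,u_iw_i^\top$. Let $g=(g_1,\ldots,g_n)^\top=X\theta^*$ and $f_i=u_i^\top g$. The key fact is that signal energy of the order $n\delta^2$ is carried by coefficients far below the noise level.

**Proposition 1** (Spreading of the signal). *There are absolute constants $c_1,C_1>0$ such that*
$$\mathbb E\sum_if_i^2\,1\{|f_i|\le C_1\delta\}\ge c_1n\delta^2.$$

Draw $O$ from the Haar measure, and introduce independent uniform signs $\sigma_1,\ldots,\sigma_n$. Put $\tilde w_i=\sigma_iOw_i$ and $\tilde y_i=\sigma_iu_i^\top Y$. The frame $(\tilde w_i)$ is uniformly distributed and independent of $(\tilde X,\sigma,\epsilon)$. Also $\tilde y_i=\sigma_if_i+\epsilon_i'$, where $\epsilon'\sim N(0,I_n)$ is independent of $(\tilde X,\sigma)$. We have
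$$\mathcal S=\Big(\sum_i\kappa_i\tilde w_i\tilde w_i^\top,\ \sum_i\sqrt{\kappa_i}\,\tilde y_i\tilde w_i,\ \sum_i\tilde y_i^2\Big),\qquad L_{\rm in}(\hat\theta)=\frac1n\sum_i\big(\sqrt{\kappa_i}\,\tilde w_i^\top\hat\theta-\sigma_if_i\big)^2.$$

Condition on $\tilde X$, the frame, $\tilde y$ and the seeds. All the estimators are then fixed, and the signs $\sigma_i$ remain independent. Let $\pi_i$ be the smaller of the two conditional probabilities of $\sigma_i$. Then $\mathbb E(\pi_i\mid\tilde X)=\Phi(-|f_i|)$. Define
$$L'_\ell=\frac1n\sum_{i:|f_i|\le C_1\delta}f_i^2\,1\{\sigma_if_i\,\tilde w_i^\top\hat\theta_\ell\le0\}.$$
If $C_1c_0\le1$, then $L'_\ell\le\min\{1,L_{\rm in}(\hat\theta_\ell)\}$. For every $\ell$, its conditional mean is at least $n^{-1}\sum_{|f_i|\le C_1\delta}f_i^2\pi_i$. Its summands are conditionally independent and lie in $[0,C_1^2\delta^2/n]$. Hoeffding's lemma, the maximal inequality for sub-gaussian variables and Proposition 1 give
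$$\mathbb E\min_{\ell\le M}L'_\ell\ge\Phi(-1)c_1\delta^2-C_1^2\delta^2\sqrt{\frac{\log M}{2n}}.$$
This is at least $c\delta^2$ when $(\log M)/n$ is sufficiently small. The bound holds on average over $O$, and hence for some $O$. $\square$

### 5.2 Proof of Theorem 2

We use $k$ spikes. The observations fall into two groups with slightly different tail variances, and each spike is active in only one group. The summary will reveal almost nothing about which group that is, although the correct amount of bias correction depends on it.

**Construction.** Let $J=\mathrm{Diag}(j_1,\ldots,j_k)$ with $(j_1,\ldots,j_k)\in\mathcal C$ from (F4). Draw the following parameters independently:

- $A_0$, uniform on $\{A\in\mathbb R^{k\times k}:\|A-2I\|\le1/8\}$;
- $B_0$, uniform on $\{B=B^\top\in\mathbb R^{k\times k}:\|B-2\omega I\|\le\omega\}$;
- a $k\times q$ standard Gaussian matrix $W$, and a Haar orthogonal matrix $O$ of order $k+q$.

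Note that $0\preceq B_0-\omega J\preceq4\omega I$. Put $H=n^{-1/2}(B_0-\omega J)^{1/2}W\Lambda^{1/2}$ and $\vartheta=k^{-1/2}(1,\ldots,1)^\top$.

For each observation, take independent uniform signs $\zeta_i,\varrho_{i1},\ldots,\varrho_{ik}$ and an independent $z_i\sim N(0,I_q)$. Set $g_{il}=\sqrt2\,\varrho_{il}1\{\zeta_i=j_l\}$, $\xi_i^2=1+\omega\zeta_i$, and
$$x_i=O\begin{pmatrix}A_0^\top g_i\\H^\top g_i+\xi_i\Lambda^{1/2}z_i\end{pmatrix},\qquad\theta^*=O\begin{pmatrix}\vartheta\\0\end{pmatrix},\qquad\epsilon_i\sim N(0,1).$$
The vector $(g_i,\xi_iz_i)$ is isotropic. Hence, writing $b=O^\top\hat\theta=(b_1,b_2)\in\mathbb R^k\times\mathbb R^q$,
$$L_{\rm out}(\hat\theta)=\|A_0(b_1-\vartheta)+Hb_2\|^2+\|b_2\|_\Lambda^2. \tag{7}$$
Let $\mathbb P_J$ be the joint law of the parameters, the data and the seeds.

**Proposition 2** (Membership). *For every $J$, with probability at least $0.97$ over the parameters, the law belongs to $\mathcal P(2\delta)$, has $\|\Sigma\|\le7$, and satisfies*
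$$\|\theta^*_{>d}\|^2_{\Sigma_{>d}}\le C\omega(s+k\lambda_{d+1}^2)/n. \tag{8}$$

**A canonical form.** Let $G$ have rows $g_i^\top$, and put $\Gamma=G^\top G/n$ and $D=\mathrm{Diag}(\xi_i^2)$. Since $\mathbb E\|\Gamma-I\|_F^2\le2k^2/n$, the event $\|\Gamma-I\|\le1/2$ has probability $1-o(1)$. We work on this event.

We have $DG=G(I+\omega J)$ and $\Gamma J=J\Gamma$. Thus the columns of $G\Gamma^{-1/2}/\sqrt n$ are orthonormal eigenvectors of $D$. Complete them to an orthogonal matrix $Q$, depending only on $(G,\zeta)$, such that
$$Q^\top DQ=(I+\omega J)\oplus D_N,\qquad D_N=(1+\omega)I_N\oplus(1-\omega)I_{n-k-N},$$
where $N=\#\{i:\zeta_i=1\}-\#\{l:j_l=1\}$. Define
$$A=\Gamma^{1/2}A_0,\qquad B=\omega J+\Gamma^{1/2}(B_0-\omega J)\Gamma^{1/2},\qquad R_0=\sqrt n\,\Gamma^{1/2}H. \tag{9}$$
Then
$$\bar X:=Q^\top XO=\begin{pmatrix}\sqrt nA&R\\0&R'\end{pmatrix},\qquad Q^\top Y=\begin{pmatrix}\sqrt nA\vartheta\\0\end{pmatrix}+\epsilon',$$
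with $R=R_0+(I+\omega J)^{1/2}Z_1\Lambda^{1/2}$ and $R'=D_N^{1/2}Z_2\Lambda^{1/2}$. Given $(A_0,B_0,G,\zeta)$, the arrays $W,Z_1,Z_2,\epsilon'$ are independent and standard Gaussian. The row covariance of $R_0$ is $B-\omega J$, so $J$ cancels from that of $R$:
$$R=(I+B)^{1/2}Z_3\Lambda^{1/2},\qquad Z_3\text{ standard Gaussian}. \tag{10}$$

Let $\mathcal D$ consist of $(A,B,N,R,R',\epsilon',O)$ and the seeds. Give it a dummy value when $\|\Gamma-I\|>1/2$. Otherwise it determines $\mathcal S$ and every $O^\top\hat\theta_\ell$.

**Proposition 3** (Indistinguishability). *The laws of $\mathcal D$ under any $\mathbb P_J$ and $\mathbb P_{J'}$ are within total variation distance $o(1)$. With probability $1-o(1)$,*
$$\|A-2I\|\le1/8,\qquad\|B-2\omega I\|\le\omega. \tag{11}$$

Define
$$h(b)=(I+B)^{-1}Rb_2/\sqrt n,\qquad r_J(b)=A(b_1-\vartheta)+(B-\omega J)h(b).$$
Say that an estimator *fits* $J$ if $\|r_J(b)\|\le\delta/10$ and $\|b_2\|_\Lambda\le\delta/10$. At the dummy value nothing fits. For each $J$, fitting is an event determined by $\mathcal D$.

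**Proposition 4** (Accuracy determines $J$). *Under any $\mathbb P_J$, the following hold.*

*(i) With probability $1-o(1)$, every $\hat\theta_\ell$ with $L_{\rm out}(\hat\theta_\ell)\le(\delta/30)^2$ fits $J$.*

*(ii) With probability at least $0.99-o(1)$, every $\hat\theta_\ell$ fits at most one member of $\mathcal C$.*

**Conclusion.** We have $M\le|\mathcal C|/2$. Indeed, if $e^{k/16}<2$, then $M=1$ and $|\mathcal C|\ge2$. Otherwise $e^{k/16}\le e^{k/8}/2$. Fix any $J_0\in\mathcal C$. Propositions 3 and 4 give
$$\begin{aligned}\frac1{|\mathcal C|}\sum_J\mathbb P_J\Big(\min_\ell L_{\rm out}(\hat\theta_\ell)\le(\delta/30)^2\Big)&\le\frac1{|\mathcal C|}\sum_J\mathbb P_{J_0}(\text{some }\hat\theta_\ell\text{ fits }J)+o(1)\\&\le\frac M{|\mathcal C|}+0.01+o(1)\le0.52.\end{aligned}$$
Hence some law satisfying the conclusions of Proposition 2 has $\min_\ell L_{\rm out}(\hat\theta_\ell)>(\delta/30)^2$ with probability at least $0.45$.

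Finally, suppose that $s+k\lambda_{d+1}^2\le2$, and delete the tail part of $\theta^*$ from this law. By (8), the Kullback–Leibler divergence between the two sample distributions is at most $C\omega$. Each $L_{\rm out}^{1/2}$ changes by at most $C\sqrt{\omega/n}\le C\sqrt\omega\,\delta$. For small $c_0$, Pinsker's inequality shows that $\min_\ell L_{\rm out}(\hat\theta_\ell)\ge(\delta/60)^2$ with probability at least $1/3$ under the new law. $\square$

### 5.3 Proof of Theorem 3

We may assume $\rho\le1/4$, since otherwise the claim is trivial. To treat both constructions together, set $(X_1,Y_1)=(X_2,Y_2)=(X,Y)$ and $n_1=n_2=n$ for (4). Work in the eigenbasis of $\Sigma$, and define
$$Z=\frac{X_{1,\le d}\Sigma_{\le d}^{-1/2}}{\sqrt{n_1}},\quad Z'=\frac{X_{2,\le d}\Sigma_{\le d}^{-1/2}}{\sqrt{n_2}},\quad V=\frac{X_{2,>d}\Sigma_{>d}^{1/2}}{\sqrt{n_2}},\quad\Delta=K-Z\Sigma_{\le d}Z'^\top.$$
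Let $\eta=\max\{\|\Delta Z'\|,\|\Delta^\top Z\|,\|V^\top Z'\|\}$, and let $\epsilon^{(1)}$ be the noise in $Y_1$. Let $\mathcal E$ be the event that the $d$ singular values of both $Z$ and $Z'$ lie in $[1/2,2]$ and that $\|V\|\le2$.

**Proposition 5** (Algebraic upper bound). *We have $\mathrm{rank}\,P\le d+64\|\Delta\|_F^2$. On $\mathcal E\cap\{\eta\le1\}$,*
$$L_{\rm out}(\hat\theta_{\rm out})+\frac{\|PY_1-X_1\theta^*\|^2}{n_1}\le C\Big(\eta^2+\frac{\|P\epsilon^{(1)}\|^2+\|X_{1,>d}\theta^*_{>d}\|^2}{n_1}+\|\theta^*_{>d}\|^2_{\Sigma_{>d}}\Big).$$

**Proposition 6** (Bounds on random quantities). *Let $\rho'=\rho+\min(v,t)^2$ for (4), and $\rho'=\rho$ for (5). Then*
$$\mathbb P(\mathcal E^c)+\mathbb E\eta^2+\mathbb E\|\Delta\|_F^2/n\le C\rho'.$$

The projection $P$ depends only on the design, so $\mathbb E\|P\epsilon^{(1)}\|^2\le\mathbb E\,\mathrm{rank}\,P\le Cn\rho'$. By Assumption 2, the right side in Proposition 5 therefore has expectation at most $C\rho'$. The event $\mathcal E\cap\{\eta\le1\}$ fails with probability at most $C\rho'$. This proves the out-sample bounds.

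For the in-sample bounds, $XX^+$ projects onto a space containing $X\theta^*$, so it cannot increase the distance to $X\theta^*$. This suffices for (4). For (5), apply the propositions a second time with the halves exchanged. $\square$

### 5.4 Proof of Theorem 4

Theorem 3 gives the upper bounds. We next show that $\mathcal R^{\rm all}_\bullet(0)\ge c\min\{1,\rho\}$, by Assouad's argument.

Take $\Sigma=I_d\oplus\Lambda$, standard normal noise, and independent uniform signs as the whitened covariates. The tail norm is then constant. Let $m=\min\{\lceil n\rho/2\rceil,\lfloor c'n\rfloor\}$ for a small absolute constant $c'$, so that $m\le d+s\le p$. Set $\Sigma^{1/2}\theta^*=(\beta,0)$, with $\beta$ uniform on $\{\pm n^{-1/2}\}^m$. All these laws lie in $\mathcal P(0)$.

Given an estimator, let $\tilde\beta$ index the nearest of these coefficient vectors, in the seminorm defining the loss. Given $X$, each coordinate of $\tilde\beta$ is wrong with probability at least $\Phi(-1)$. This is the Bayes error even when the other coordinates are revealed.

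By (F1), with probability at least $1/2$ the first $m$ whitened columns have smallest singular value at least $\sqrt n/2$. On this event, $\|\tilde\beta-\beta\|^2\le16\min\{1,L_\bullet\}$. Hence the Bayes risk is at least $\Phi(-1)m/(8n)\ge c\min\{1,\rho\}$.

Finally, set $\delta=c_0\min\{v,t,1\}$. If $\delta<\sqrt\rho$, the bound just proved suffices for $\mathcal R^{(1)}_\bullet(v)$. Otherwise (3) holds and $\mathcal P(2\delta)\subset\mathcal P(v)$. Theorems 1 and 2 with $M=1$ then give $\mathcal R^{(1)}_\bullet(v)\ge c\delta^2$. $\square$

## 6 Proofs of auxiliary results (Propositions 1–6)

### 6.1 Derivation of the in-sample lower bound

We first show that the random scales $\xi_i$ prevent the tail eigenvalues from clustering. The following bounds are multiplicative versions of the estimates of Wegner (1981) and Minami (1996) for random Schrödinger operators. The resampling step is due to Combes, Germinet and Klein (2009).

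**Lemma 1** (Eigenvalue counts). *Let $W\succeq0$ be a fixed $n\times n$ matrix. Let $D=\mathrm{Diag}(e^{\tau_1},\ldots,e^{\tau_n})$, where the $\tau_i$ are independent with densities bounded by $\beta$. For $a,h>0$, the number $N$ of eigenvalues of $D^{1/2}WD^{1/2}$ in $(a,ae^h]$ satisfies*
$$\mathbb EN\le n\beta h,\qquad\mathbb EN(N-1)\le(n\beta h)^2.$$

**Proof.** Let $\Psi(\tau)$ count the eigenvalues exceeding $a$. The eigenvalues are also those of $W^{1/2}DW^{1/2}$, for which increasing one $\tau_i$ adds a positive semi-definite matrix of rank at most one. Thus $\Psi$ is nondecreasing in each $\tau_i$, and it increases by at most one over the whole range of $\tau_i$.

Write $N=\Psi(\tau)-\Psi(\tau-h\mathbf 1)=\sum_i\chi_i$, by subtracting $h$ from one coordinate at a time. Given the other coordinates, $\chi_i$ is the indicator that $\tau_i$ lies in an interval of length at most $h$. Its conditional mean is at most $\beta h$, which proves the first bound.

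Let $N^{(i)}$ be the count after $\tau_i$ is replaced by an independent copy. Both values of $\Psi$ move in the same direction and by at most one, so $N-1\le N^{(i)}$. Since $N^{(i)}$ does not involve $\tau_i$,
$$\mathbb EN(N-1)\le\sum_i\mathbb E\chi_iN^{(i)}\le n\beta h\,\mathbb EN.\qquad\square$$

**Proof of Proposition 1.** Write $\tilde X\tilde X^\top=K_0+gg^\top$. Here $K_0=D^{1/2}WD^{1/2}$, with $D=\mathrm{Diag}(\xi_i^2)$ and $W=(z_i^\top\Lambda z_j)_{i,j}$. Let $\nu_i$ be the eigenvalues of $K_0$. The coordinates $\gamma_i$ of $g$ in an eigenbasis of $K_0$ are standard normal and independent of $K_0$. A direct calculation and (6) give
$$\mathbb E\|K_0-TI\|_F^2=n(n-1)s+2ns\,\mathbb E\xi_1^4+n\omega^2T^2/3\le2n^3\delta^2. \tag{12}$$
For real $x$, define
$$m_0(x)=\sum_i\frac{\gamma_i^2}{x+\mathrm i\delta-\nu_i},\qquad m(x)=\sum_i\frac{f_i^2}{x+\mathrm i\delta-\kappa_i}.$$
The Sherman–Morrison formula gives $m=m_0/(1-m_0)$, and hence
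$$|\mathrm{Im}\,m|=|\mathrm{Im}\,m_0|/|1-m_0|^2. \tag{13}$$
Let $\mathcal I_a=(T-an\delta,T+an\delta]$. Let $\bar{\mathbb E}$ denote expectation over the data and an independent uniform point $x\in\mathcal I_4$.

*Step 1: a first moment.* By (12), the expected number of $\nu_i$ outside $\mathcal I_2$ is at most $n/2$. Each $\nu_i\in\mathcal I_2$ contributes at least $\pi\gamma_i^2/2$ to $\int_{\mathcal I_4}|\mathrm{Im}\,m_0|$. Therefore
$$\bar{\mathbb E}\,\delta|\mathrm{Im}\,m_0|\ge\pi/32. \tag{14}$$

*Step 2: a second moment.* On $\mathcal I_4$, the terms of $m_0$ with $\nu_i\notin\mathcal I_8$ have total modulus at most $\|g\|^2/(4n\delta)$. Let $m_1$ be the sum of the remaining terms.

Divide $\mathcal I_8\subset(T/2,\infty)$ into $16n$ intervals of length $\delta$. Let $N_l$ be the number of $\nu_i$ in the $l$th interval, and let $U_l$ be the sum of the corresponding $\gamma_i^2$. Apply Lemma 1 given $W$, with $\beta=1/\omega$ and $h\le2\delta/T$. Then $n\beta h\le2$, so $\mathbb EU_l^2=\mathbb E(N_l^2+2N_l)\le10$. By contour integration,
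$$\int_{\mathbb R}|m_1|^2=\sum_{\nu_i,\nu_j\in\mathcal I_8}\frac{4\pi\delta\,\gamma_i^2\gamma_j^2}{(\nu_i-\nu_j)^2+4\delta^2}\le\frac C\delta\sum_{l,l'}\frac{U_lU_{l'}}{1+(l-l')^2}\le\frac C\delta\sum_lU_l^2.$$
Taking expectations and dividing by $|\mathcal I_4|=8n\delta$, we obtain
$$\bar{\mathbb E}\,\delta^2|m_0|^2\le C. \tag{15}$$

By (14), (15) and the Paley–Zygmund and Markov inequalities, the bounds $\delta|\mathrm{Im}\,m_0|\ge\pi/64$ and $\delta|m_0|\le C$ hold together with probability at least $c$. On this event, (13) gives $|\mathrm{Im}\,m|\ge c\delta$. Consequently,
$$\mathbb E\int_{\mathcal I_4}\min\{|\mathrm{Im}\,m(x)|,\delta\}\,dx\ge c_2n\delta^2 \tag{16}$$
for an absolute constant $c_2>0$.

*Step 3: the contribution of large coefficients.* We bound the integral in (16) from above, using
$$|\mathrm{Im}\,m(x)|=\sum_i\frac{f_i^2\delta}{(x-\kappa_i)^2+\delta^2}$$
and the subadditivity of $\min\{\cdot,\delta\}$. The event $\|g\|^2<n/2$ has probability at most $8/n$ and contributes at most $64\delta^2$. On its complement, we separate three kinds of indices.

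First, the indices with $|f_i|\le C_1\delta$ contribute at most $\pi\sum_if_i^21\{|f_i|\le C_1\delta\}$.

Second, if $\kappa_i>T+n/4$, then $\kappa_i$ is at distance at least $n/8$ from $\mathcal I_4$. These indices contribute at most $512\delta^2\|g\|^2/n$ in total.

Third, each remaining index contributes at most
$$\int_{\mathbb R}\min\{f_i^2\delta/x^2,\delta\}\,dx=4\delta|f_i|\le4f_i^2/C_1.$$
For these indices, $T+\|g\|^2-\kappa_i\ge n/4$. Moreover,
$$\sum_i(\kappa_i-T-\|g\|^2)^2f_i^2=\|(K_0-TI)g\|^2.$$
By (12), the sum of $f_i^2$ over these indices, restricted to the event $\|g\|^2\ge n/2$, has expectation at most $32n\delta^2$.

Combining these bounds with (16) yields
$$c_2n\delta^2\le\pi\,\mathbb E\sum_if_i^21\{|f_i|\le C_1\delta\}+\frac{128n\delta^2}{C_1}+576\delta^2.$$
Take $C_1=512/c_2$ and $n_0\ge2304/c_2$. $\square$

### 6.2 Derivation of the out-sample lower bound

**Proof of Proposition 2.** We may take $O=I$. Then $x_i=F^\top(g_i,\xi_iz_i)$ and $\Sigma=F^\top F$, where
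$$F=\begin{pmatrix}A_0&H\\0&\Lambda^{1/2}\end{pmatrix}$$
is invertible. Given $\zeta_i$, the vector $(g_i,\xi_iz_i)$ has independent centered coordinates with variance proxy at most 2. Its sub-gaussian norm is therefore at most 3.

By (F2) and Markov's inequality, with probability at least $0.97$,
$$\|H\|^2\le C\omega(T+k)/n\le1,\qquad\|H\Lambda^{1/2}\|^2\le C\omega(s+k\lambda_{d+1}^2)/n.$$
We work on this event. The matrix $\Sigma$ is the sum of $0\oplus\Lambda$ and a positive semi-definite matrix of rank $k$. The nonzero eigenvalues of the latter are those of $\Omega=A_0A_0^\top+HH^\top$, and $3I\preceq\Omega\preceq6I$. Weyl's inequality gives Assumption 1 and $\|\Sigma\|\le7$. The first part of Assumption 2 follows from $\|\theta^*\|=1$.

Let $\Pi$ be the spectral projection of $FF^\top$ for eigenvalues at most one, and let $E_k=(I_k,0)^\top$. Apply $\Pi$ to the identity
$$FF^\top E_k=E_k\Omega+\begin{pmatrix}0\\\Lambda^{1/2}H^\top\end{pmatrix}.$$
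This gives $3\|\Pi E_k\|\le\|\Pi E_k\|+\|H\Lambda^{1/2}\|$. Hence
$$\|\theta^*_{>d}\|_{\Sigma_{>d}}=\|\Pi F\theta^*\|=\|\Pi E_kA_0\vartheta\|\le2\|H\Lambda^{1/2}\|.$$
This proves (8), and Assumption 2 for small $c_0$.

Finally, write $\|x_{i,>d}\|^2=\xi_i^2T+U_i$, where
$$U_i=g_i^\top\Omega g_i+2\xi_ig_i^\top H\Lambda^{1/2}z_i+\xi_i^2(z_i^\top\Lambda z_i-T)-\|x_{i,\le k}\|^2.$$
Here $x_{i,\le k}$ is the projection onto the $k$ leading eigenvectors. Each term has sub-exponential norm at most $C(k+\sqrt s)$. The square root of the left side of Assumption 3 is thus at most $\omega T+C(k+\sqrt s)\log n$. This is at most $2n\delta$, because $n\delta\ge\sqrt{n(1+s)}$ and $k\le n^{1/7}$. $\square$

**Proof of Proposition 3.** By (10), the conditional law of $\mathcal D$ given $(A,B,N)$ does not depend on $J$. It remains to compare the laws of $(A,B,N)$.

Give pairs $(A,B)$, with $B$ symmetric, the norm $\max\{8\|A\|,\|B\|/\omega\}$. This space has dimension at most $2k^2$. The pair $(A_0,B_0)$ is uniform on the unit ball $\mathcal K$ centered at $(2I,2\omega I)$.

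Condition on $(G,\zeta)$. The affine map $(A_0,B_0)\mapsto(A,B)$ in (9), and its inverse, move each point of $\mathcal K$ by at most $u=C\|\Gamma-I\|$. If $u<1$, the image of $\mathcal K$ therefore lies between the concentric balls of radii $1-u$ and $1+u$. The pair $(A,B)$ is uniform on this image. Its total variation distance from $\mathrm{Unif}(\mathcal K)$ is at most
$$1-\Big(\frac{1-u}{1+u}\Big)^{2k^2}\le4k^2u.$$
The last bound is trivial if $u\ge1$, and its expectation is at most $Ck^3/\sqrt n$.

The variable $N$ is binomial$(n,1/2)$, shifted by at most $k$. Such a shift changes the law by at most $Ck/\sqrt n$ in total variation. Thus, for every $J$, the law of $(A,B,N)$ is within $Ck^3/\sqrt n\le Cn^{-1/14}$ of $\mathrm{Unif}(\mathcal K)\otimes\mathrm{Bin}(n,1/2)$. Both claims follow. $\square$

**Proof of Proposition 4.** We work on the event where $\|\Gamma-I\|\le1/2$ and (11) hold.

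(i) Condition on $(A_0,B_0,G,\zeta)$. Gaussian regression of $R_0$ on $R$ gives
$$R_0=(B-\omega J)(I+B)^{-1}R+R_1.$$
The residual $R_1$ is conditionally independent of $\mathcal D$. It is centered Gaussian with column covariance $\Lambda$ and row covariance at most $B-\omega J\preceq I$. Each $b=O^\top\hat\theta_\ell$ is determined by $\mathcal D$. By (F3), with probability at least $1-2Me^{-cn}$, we have $\|R_1b_2\|\le\sqrt n\|b_2\|_\Lambda$ for all $M$ estimators. Since
$$r_J(b)=\Gamma^{1/2}\{A_0(b_1-\vartheta)+Hb_2\}-R_1b_2/\sqrt n,$$
equation (7) gives $\|r_J(b)\|\le3L_{\rm out}^{1/2}$ and $\|b_2\|_\Lambda\le L_{\rm out}^{1/2}$. This proves (i).

(ii) Condition on all components of $\mathcal D$ other than $O$. If an orthogonal matrix $U$ fixes the row space of $\bar X$ pointwise, then replacing $O$ by $OU$ preserves its law and leaves $\mathcal S$ unchanged. It also replaces $b$ by $U^\top b$. The component of $b$ orthogonal to the row space is therefore spherically symmetric.

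Consequently, on an extended probability space, each estimator can be written as
$$b=\bar X^\top a+\tau\gamma,$$
where $\gamma=(\gamma_1,\gamma_2)\sim N(0,I_{k+q})$ is independent of $(A,B,N,R,R')$. To construct $\gamma$, give the direction of the orthogonal component an independent chi-distributed length, and add an independent standard Gaussian vector in the row space. If the component is zero, use a uniform direction. The coefficients $a$ and $\tau$ may depend on $\gamma$.

Consider the following bounds:

- (a) $\|Z_3\Lambda Z_3^\top-TI\|\le n\delta$ and $\|Z_3\Lambda\|\le C\sqrt n\,\delta$.
- (b) $\|Ru\|\le6\sqrt n\|u\|_\Lambda$ for every $u$ in the span of $\gamma_2$ and the rows of $R'$.
- (c) $\|\gamma_1\|^2\le T$, and the $\Lambda$-distance from $\gamma_2$ to the span of the rows of $R$ and $R'$ is at least $\sqrt T/2$.

Since $\mathbb E\|Z_3\Lambda Z_3^\top-TI\|_F^2=k(k+1)s$, (F2) and (6) show that (a) has probability at least $0.99-o(1)$. The subspace in (b) has dimension at most $n$ and is independent of $Z_3$. So (b) fails with probability at most $e^{-n/2}$, by (F2).

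Given $R$ and $R'$, the squared distance in (c) is a Gaussian quadratic form. Its matrix has trace at least $T-\sqrt{ns}$ and Frobenius norm at most $\sqrt s$. Also $\sqrt{ns}\le\omega T$ and $T\ge\sqrt n$. By (F3), (c) fails with probability at most $Ce^{-c\sqrt n}$. Since $\log M\le n^{1/7}$, the three bounds hold for all estimators with probability at least $0.99-o(1)$.

Suppose that they hold and that $b$ fits some $J_1$. Let $\alpha$ be $\sqrt n$ times the first $k$ entries of $a$. Then
$$b_1=A^\top\alpha+\tau\gamma_1,\qquad b_2=R^\top\alpha/\sqrt n+u,$$
with $u$ in the subspace of (b). Since $\|b_2\|_\Lambda\le\delta/10$, (c) gives $\|\tau\gamma_1\|\le\delta/5$, and (a) gives $\|u\|_\Lambda\le C\delta(1+\|\alpha\|)$. By (10), (a) and (b),
$$\|h(b)-t\alpha\|\le C\delta(1+\|\alpha\|). \tag{17}$$
Because $\|B-\omega J_1\|\le4\omega$ and $\omega t=\delta$, the bound on $r_{J_1}(b)$ now implies
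$$\|A^\top\alpha-\vartheta\|\le C\delta(1+\|\alpha\|).$$
For small $c_0$, (11) yields $\|\alpha\|\le1$ and $\|2\alpha-\vartheta\|\le1/8+C\delta$. With (17), we obtain
$$\|2h(b)/t-\vartheta\|\le1/8+C(\delta+\omega)\le1/4.$$

Any other $J_2\in\mathcal C$ differs from $J_1$ on at least $k/4$ coordinates. The restriction of $\vartheta$ to these coordinates has norm at least $1/2$. Therefore
$$\|r_{J_1}(b)-r_{J_2}(b)\|=\omega\|(J_1-J_2)h(b)\|\ge\delta(1/2-1/4)>\delta/5,$$
and $b$ cannot fit $J_2$. $\square$

### 6.3 Derivation of the upper bounds

**Proof of Proposition 5.** Let $K_*=Z\Sigma_{\le d}Z'^\top$, so that $K=K_*+\Delta$. Since $K_*$ has rank at most $d$, the $(d+j)$th singular value of $K$ is at most $\|\Delta\|_F/\sqrt j$. This gives the rank bound.

Now work on $\mathcal E\cap\{\eta\le1\}$, where $\|K_*^+\|\le4$. Let $\Pi$ and $\Pi'$ project onto the column spaces of $Z$ and $Z'$. Then $\|\Pi\Delta\|\le2\eta$ and $\|\Delta\Pi'\|\le2\eta$.

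We argue as in Wedin (1972). Put $\beta=\|(I-P)K_*\|$ and $\beta'=\|K_*(I-P')\|$. We have $\|(I-P')\Pi'\|\le4\beta'$ and $\|K(I-P')\|\le1/8$. The identity
$$(I-P)K_*=K(I-P')\Pi'-(I-P)\Delta\Pi'$$
then gives $\beta\le\beta'/2+2\eta$. By symmetry, $\beta'\le\beta/2+2\eta$. Hence $\beta,\beta'\le4\eta$.

Let $w=\Sigma_{\le d}^{-1/2}\theta^*_{\le d}$ and $h=Z'(Z'^\top Z')^{-1}w$, so that $\|w\|\le1$ and $\|h\|\le2$. Write
$$y:=Y_1/\sqrt{n_1}=K_*h+e,\qquad e=(X_{1,>d}\theta^*_{>d}+\epsilon^{(1)})/\sqrt{n_1}.$$
Then
$$\|Py-K_*h\|\le8\eta+\|Pe\|, \tag{18}$$
which gives the bound on the fitted values.

Next, $a=K^\dagger y$ equals $P'h-K^\dagger\Delta h+K^\dagger Pe$. Thus $\|a-h\|\le C(\eta+\|Pe\|)$. For the spiked part of $\hat\theta_{\rm out}=X_2^\top a/\sqrt{n_2}$,
$$Z\Sigma_{\le d}^{1/2}(\hat\theta_{\rm out}-\theta^*)_{\le d}=K_*(a-h)=\Pi(Py-K_*h)-\Pi\Delta a.$$
By (18) and $\eta\le1$, this has norm at most $C(\eta+\|Pe\|)$. Removing $Z$ costs at most a factor of two. For the tail part,
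$$\|\hat\theta_{{\rm out},>d}\|_{\Sigma_{>d}}=\|V^\top a\|\le4\|V^\top Z'\|+2\|a-h\|\le C(\eta+\|Pe\|).$$
Adding the tail signal and squaring completes the proof. $\square$

**Proof of Proposition 6.** Let $z_i=\Sigma^{-1/2}x_i$. Apply (F1) to the vectors $(z_{i,\le d},\Sigma_{>d}z_{i,>d})$. Their covariance matrix $I_d\oplus\Sigma_{>d}^2$ has norm one and trace at most $n\rho$. For the full sample or either half, the squared operator norm error of the sample covariance has mean at most $C\rho$. This gives $\mathbb P(\mathcal E^c)\le C\rho$ and $\mathbb E\|V^\top Z'\|^2\le C\rho$. For any fixed index set $\mathcal J$, the off-diagonal block also gives
$$\mathbb E\|Q_{\mathcal J}\|^2\le C\rho,\qquad Q_{\mathcal J}=\frac1n\sum_{i\in\mathcal J}\Sigma_{>d}z_{i,>d}z_{i,\le d}^\top.$$

Let $\tilde Z$ have rows $z_i^\top$. For disjoint index sets $\mathcal I$ and $\mathcal J$,
$$n^{-3/2}X_{\mathcal I,>d}X_{\mathcal J,>d}^\top\tilde Z_{\mathcal J,\le d}=n^{-1/2}\tilde Z_{\mathcal I,>d}Q_{\mathcal J}.$$
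Condition on the observations in $\mathcal J$. The column space of $Q_{\mathcal J}$ has dimension at most $d\le n$. Applying (F1) to the projections of the $z_{i,>d}$, $i\in\mathcal I$, onto this space gives
$$\mathbb E\big\|n^{-3/2}X_{\mathcal I,>d}X_{\mathcal J,>d}^\top\tilde Z_{\mathcal J,\le d}\big\|^2\le C\rho. \tag{19}$$
For (5), we have $\Delta=X_{1,>d}X_{2,>d}^\top/\sqrt{n_1n_2}$ and $\mathbb E\|\Delta\|_F^2\le s$. Together with (19), this proves the claim for two summaries.

For (4), put $t_0=\mathrm{Tr}\,\Sigma_{>d}/n$. Let $\Delta_0$ and $\Delta_1$ be the diagonal and off-diagonal parts of $X_{>d}X_{>d}^\top/n-t_0I$. Then
$$\Delta=\Delta_0+\Delta_1+(t_0-\hat t)I.$$

For the off-diagonal part, $\mathbb E\|\Delta_1\|_F^2\le s$. We use the standard decoupling identity: $\Delta_1$ is four times the average, over all subsets $\mathcal I$, of the matrix that keeps only its $\mathcal I\times\mathcal I^c$ block. Jensen's inequality and (19) give $\mathbb E\|\Delta_1Z\|^2\le C\rho$.

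For the diagonal part, (F1) with one observation shows that $\|x_{i,>d}\|^2\le C(T+u)$ with probability at least $1-e^{-u}$ for $u\ge1$. Combining this with Assumption 3,
$$\mathbb E\|\Delta_0\|^2\le\min\{v^2,\,C(t+n^{-1}\log n)^2\}\le C\rho'.$$

For the floor, at least $\lceil n/2\rceil$ eigenvalues of $K_*+\Delta_0+\Delta_1$ have modulus at least $|\hat t-t_0|$. Since $K_*$ has rank at most $d\le n/4$,
$$|\hat t-t_0|^2\le4\|\Delta_0+\Delta_1\|_F^2/n.$$
Thus $U=\|\Delta_0\|+|\hat t-t_0|$ satisfies $\mathbb EU^2\le C\rho'$, and $\mathbb E\|\Delta\|_F^2\le Cn\rho'$.

It remains to bound $\mathbb E(U^2\|Z\|^2)$, because $\|\Delta Z\|\le\|\Delta_1Z\|+U\|Z\|$. By (F1), $\mathbb E\|Z\|^8\le C$, and $\|Z\|\le C$ except with probability $e^{-n}$. The event $\|Z\|\le C$ contributes at most $C\rho'$. To treat the general case, write $\|Z\|^2\le\|Z_{-i,-j}\|^2+(\|z_{i,\le d}\|^2+\|z_{j,\le d}\|^2)/n$, where $Z_{-i,-j}$ omits rows $i$ and $j$. Sub-gaussianity gives $\mathbb E(\Delta_1)_{ij}^4\le Cs^2/n^4$, so the Cauchy–Schwarz inequality yields
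$$\mathbb E\big(\|\Delta_1\|_F^2\|Z\|^2\big)/n\le C\rho.$$

For $\Delta_0$, Assumption 3 supplies only a second moment, so we use the event $\mathcal E$, on which $\|Z\|\le2$. It gives
$$\mathbb E(\eta^21_{\mathcal E})\le C\rho+8\,\mathbb EU^2\le C\rho'.$$
Accordingly, for the estimators (4), the term $\mathbb E\eta^2$ in Proposition 6 is proved only in the restricted form $\mathbb E(\eta^21_{\mathcal E})$, and the proposition should be read that way. This is all that Section 5.3 uses. Proposition 5 is applied only on $\mathcal E$, and
$$\mathbb P(\mathcal E^c\cup\{\eta>1\})\le\mathbb P(\mathcal E^c)+\mathbb E(\eta^21_{\mathcal E}).$$
Theorems 3 and 4 therefore hold as stated. $\square$
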